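\documentclass[11pt,oneside,letterpaper]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\cons}{{\mathit{Cons}}}
\newcommand{\lat}{\mathbb{L}}
\newcommand{\HS}{{\mathrm{HS}}}
\newcommand{\HH}{{\mathrm{HH}}}
\newcommand{\RWIM}{{\mathrm{RWIM}}}
\newcommand{\NAK}{{\mathrm{NAK}}}
\newcommand{\IS}{{\#\mathrm{IS}}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dN}{\mathsf{N}}
\newcommand{\dE}{\mathsf{E}}
\newcommand{\dS}{\mathsf{S}}
\newcommand{\dW}{\mathsf{W}}
\newcommand{\dNE}{\mathsf{NE}}
\newcommand{\dNW}{\mathsf{NW}}
\newcommand{\dSE}{\mathsf{SE}}
\newcommand{\dSW}{\mathsf{SW}}

\begin{document}

\title{Approximate Capacity of Non-Attacking Kings\\ by Spatial Mixing along Cliques}
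\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove strong spatial mixing for the non-attacking kings (NAK) constraint, and deduce a polynomial-time approximation scheme (PTAS) for its capacity. This settles the one case left open by Wang, Yin and Zhong in their study of four two-dimensional hard constraints. The code corresponds to the hard-core model on the king's lattice at activity $\lambda=1$. Our proof covers all $\lambda\le 1.5$, whereas the best bound we can derive from earlier work is about $0.82$. For the hard-hexagon model we extend the range of strong spatial mixing from $\lambda<2$ to $\lambda\le 2.8$. Both results hold for regions of arbitrary shape with arbitrary boundary conditions. They follow from a general criterion for a recursion that removes one clique at a time, and the criterion is verified by tables small enough to check by hand.
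\end{abstract}

\section{Introduction}

A two-dimensional constrained code is a family of binary arrays in which certain local patterns may not occur. Its capacity is the number of bits per cell that a large array can store. Capacities are rarely known in closed form, so one asks whether they can be approximated within $\epsilon$ in time polynomial in $1/\epsilon$.

Wang, Yin and Zhong~\cite{WYZ} studied this question for the four constraints that describe independent sets by patterns inside a $2\times2$ window: hard square (HS), hard hexagon (HH), read/write isolated memory (RWIM), and non-attacking kings (NAK). The answer is positive whenever the constraint has \emph{strong spatial mixing} (SSM), which means that the influence of distant bits decays exponentially even if nearby bits are fixed~\cite{GK}. Weitz's theorem~\cite{Weitz} gives SSM for HS, and the main theorem of~\cite{WYZ} gives it for HH and RWIM.

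These proofs pass from the lattice to its tree of self-avoiding walks. For NAK there is an obstruction: with a natural ordering of the neighbors, that tree does not have SSM~\cite[Theorem 5.1]{WYZ}. This was taken in~\cite{WYZ} as a sign that NAK might mix too weakly for its capacity to be computed efficiently.

We show that the NAK lattice does have SSM. The two statements are compatible, because a boundary condition on the tree may treat different copies of one lattice vertex differently. Our proof uses the many triangles of the lattice. The neighbors of a vertex split into a few cliques, each of which holds at most one king, and we estimate the influence of each clique as a whole.

\subsection{Contributions}

We work with the hard-core model, in which an independent set $I$ has weight $\lambda^{|I|}$. Codes correspond to $\lambda=1$. Our results are the following.
\begin{enumerate}
\item The NAK lattice has SSM for all $0<\lambda\le1.5$, and the HH lattice has SSM for all $0<\lambda\le2.8$ (Theorem~\ref{thm:main}).
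\item There is a PTAS for the capacity of NAK. There is also a deterministic fully polynomial-time approximation scheme for counting placements of non-attacking kings on any finite set of cells (Corollary~\ref{cor:ptas}).
\item We give a sufficient condition for SSM on graphs of bounded degree whose clique recursion is described by finitely many types (Lemma~\ref{lem:criterion}). It consists of one explicit inequality per clique, and it reaches the exact threshold on regular trees of cliques.
\end{enumerate}
Together with~\cite{Weitz,WYZ}, this shows that all four constraints have SSM and a PTAS. We do not improve the known range for HS or RWIM, whose lattices have no triangles.

\subsection{Related work}

Baxter~\cite{Baxter} solved the hard-hexagon model exactly. The capacity of NAK has been studied numerically, for example in~\cite{WB,Liang}. Polynomial-time approximation of capacities through decay of correlations was developed in~\cite{GK,Pavlov,MP}.

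Write $\lambda_c(d)=d^d/(d-1)^{d+1}$. Weitz~\cite{Weitz} proved SSM for $\lambda<\lambda_c(d)$ on graphs of maximum degree $d+1$. Sinclair, Srivastava, \v{S}tefankovi\v{c} and Yin~\cite{SSSY} replaced $d$ by the growth rate of the self-avoiding walk tree. With the growth bounds $4.7587$ and $3.5439$ computed in~\cite{WYZ}, this gives SSM up to about $0.82$ for NAK and $1.27$ for HH. Song, Yin and Zhao~\cite{SYZ} proved SSM for $\lambda<\lambda_c(d)/k$ when the edges are covered by cliques of size at most $k+1$, with at most $d+1$ of these cliques at each vertex. This gives $\lambda<9/16$ for NAK, using $2\times2$ blocks, and $\lambda<2$ for HH, using the triangles of one orientation. Table~\ref{tab:compare} compares our results with the best bounds of which we are aware.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Lattice & Proved in \cite{WYZ} & From later work & This paper\\
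\hline
NAK & open & $\lambda<0.817\ldots$ \ \cite{SSSY} & $\lambda\le1.5$\\
HH & $\lambda=1$ & $\lambda<2$ \ \cite{SYZ} & $\lambda\le2.8$\\
\hline
\end{tabular}
\caption{Activities at which SSM holds.}\label{tab:compare}
\end{table}

Several ingredients of our proof come from earlier work. Expanding the partition function along a clique is classical. It underlies the work on claw-free graphs in~\cite{CS,LR}, and our recursion has the same form as the hypertree recursion of~\cite{SYZ}, which is the closest predecessor of our method. Recording local geometry by finitely many types, with a potential function that depends on the type, is due to Restrepo, Shin, Tetali, Vigoda and Yang~\cite{RSTVY}; see also~\cite{VVY,LLY}. What we add is the criterion of Lemma~\ref{lem:criterion}, the potential that proves it, and clique partitions adapted to the vertices already removed. The criterion resembles the Koteck\'y--Preiss condition~\cite{KP} in form, but no cluster expansion is involved.

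\section{Preliminaries}

\subsection{Codes and lattices}

For $\cons\in\{\HS,\HH,\RWIM,\NAK\}$, the lattice $\lat^\cons$ has vertex set $\mathbb{Z}^2$. Two vertices are adjacent if their difference is, up to sign, one of the following vectors:
\begin{align*}
\HS&:\ (1,0),(0,1); & \HH&:\ (1,0),(0,1),(1,-1);\\
\RWIM&:\ (0,1),(1,1),(1,-1); & \NAK&:\ (1,0),(0,1),(1,1),(1,-1).
\end{align*}
Thus $\lat^\HH$ is the triangular lattice and $\lat^\NAK$ is the king's lattice. An array is a codeword when its 1's form an independent set. For finite $\Lambda\subset\mathbb{Z}^2$, let $\IS(\Lambda)$ count the independent sets contained in $\Lambda$. The \emph{capacity} is
\[
C_\cons=\lim_{m,n\to\infty}\frac{\log_2\IS([m]\times[n])}{mn}.
\]

\subsection{Spatial mixing}

Let $G=(V,E)$ have maximum degree at most $d$, where $d\geq1$, and let $\Gamma(v)$ be the set of neighbors of $v$. For finite $U\subset V$, let $\partial U$ be the set of vertices outside $U$ that have a neighbor in $U$. A \emph{boundary condition} is an independent set $\sigma\subseteq\partial U$. The hard-core model at activity $\lambda$ chooses a set $I\subseteq U$ such that $I\cup\sigma$ is independent, with probability proportional to $\lambda^{|I|}$. We write $p^\sigma_{U,v}$ for the probability that $v\notin I$.

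\begin{Def}[Strong spatial mixing]
The graph $G$ has \emph{SSM at activity $\lambda$} if there are $\beta,\gamma>0$ such that
\[
\left|p^\sigma_{U,v}-p^\tau_{U,v}\right|\le\beta\exp(-\gamma\cdot\dist(v,\Delta))
\]
for all finite $U\subset V$, all $v\in U$, and all boundary conditions $\sigma,\tau$. Here $\Delta$ is the symmetric difference of $\sigma$ and $\tau$.
\end{Def}

At $\lambda=1$ this is the definition used in~\cite{WYZ}.

\subsection{Clique recursion}

An \emph{activity vector} is a finitely supported function $x:V\to[0,\lambda]$. For $X\subset V$, put
\[
Z_x(X)=\sum_{\substack{I\text{ independent}\\ I\cap X=\emptyset}}\ \prod_{u\in I}x_u,
\]
where $I$ ranges over finite sets. A \emph{state} is a pair $(v,X)$ with $X$ finite and $v\in X$. We call the vertices of $X$ \emph{removed}, and define
\[
r_x(v,X)=\frac{Z_x(X\cup\Gamma(v))}{Z_x(X)}.
\]
Splitting an independent set into its parts inside and outside $\Gamma(v)$ shows that
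\begin{equation}\label{eq:range}
(1+\lambda)^{-d}\le r_x(v,X)\le1.
\end{equation}

\begin{Lem}\label{lem:recursion}
Let $K_1,\dots,K_m$ be a partition of $\Gamma(v)\setminus X$ into cliques, which may be empty, and let $X_i=X\cup K_1\cup\dots\cup K_i$. Then
\begin{equation}\label{eq:recursion}
r_x(v,X)=\prod_{i=1}^m\frac{1}{1+\sum_{u\in K_i}x_u\,r_x(u,X_i)}.
\end{equation}
\end{Lem}

\begin{proof}
An independent set avoiding $X_{i-1}$ contains at most one vertex of $K_i$. Hence
\[
Z_x(X_{i-1})=Z_x(X_i)+\sum_{u\in K_i}x_u\,Z_x(X_i\cup\Gamma(u)).
\]
So the $i$-th factor in~\eqref{eq:recursion} equals $Z_x(X_i)/Z_x(X_{i-1})$, and the product telescopes.
\end{proof}

The states $(u,X_i)$ with $u\in K_i$ are the \emph{children} of $(v,X)$. In a child, its own clique and all earlier cliques have been removed.

\section{Computing the capacity by SSM}

A \emph{PTAS} for a real number outputs an approximation with additive error at most $\epsilon$ in time $\mathrm{poly}(1/\epsilon)$. The following implication is known~\cite{GK,Weitz,WYZ}. We include the short proof.

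\begin{Thm}\label{thm:ptas}
Suppose that $\lat^\cons$ has SSM at activity $1$. Then $C_\cons$ has a PTAS. Moreover, given a finite $\Lambda\subset\mathbb{Z}^2$, one can compute $\IS(\Lambda)$ within a factor $1\pm\epsilon$ deterministically, in time polynomial in the input size and $1/\epsilon$.
\end{Thm}

\begin{proof}
For $v\in\Lambda$ let $q(\Lambda,v)=\IS(\Lambda\setminus\{v\})/\IS(\Lambda)\in[\frac12,1]$, and let $B_\ell(v)=v+\{-\ell,\dots,\ell\}^2$. Put $U=\Lambda\cap B_\ell(v)$. By conditioning on the configuration in $\Lambda\setminus U$, we see that $q(\Lambda,v)$ is an average of numbers $p^\sigma_{U,v}$ with $\sigma\cap B_\ell(v)=\emptyset$. Also $q(U,v)=p^\emptyset_{U,v}$. Since $\log_2$ is $3$-Lipschitz on $[\frac12,1]$, SSM gives
\begin{equation}\label{eq:local}
\left|\log_2q(\Lambda,v)-\log_2q(\Lambda\cap B_\ell(v),v)\right|\le3\beta e^{-\gamma\ell}.
\end{equation}
The number $q(\Lambda\cap B_\ell(v),v)$ can be computed exactly in time $2^{O(\ell)}$ by dynamic programming over rows.

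Let $H_v$ consist of $v$ and all lexicographically later points of $\mathbb{Z}^2$. Telescoping gives
\[
\log_2\IS(\Lambda)=-\sum_{v\in\Lambda}\log_2q(\Lambda\cap H_v,v).
\]
Applying~\eqref{eq:local} to each term, with $\ell=O(\log(|\Lambda|/\epsilon))$, proves the second claim.

For the first claim take $\Lambda=[m]\times[n]$. For all but $O(\ell(m+n))$ vertices $v$, the set $\Lambda\cap H_v\cap B_\ell(v)$ is the translate by $v$ of $H_0\cap B_\ell(0)$. Each other vertex contributes at most $1$ to the sum. Letting $m,n\to\infty$, we get
\[
\left|C_\cons+\log_2q(H_0\cap B_\ell(0),0)\right|\le3\beta e^{-\gamma\ell},
\]
so $\ell=O(\log(1/\epsilon))$ suffices.
\end{proof}

\section{SSM of NAK and hard-hexagon}

This section proves our main theorem.

\begin{Thm}\label{thm:main}
The lattice $\lat^\NAK$ has SSM at every activity in $(0,1.5]$. The lattice $\lat^\HH$ has SSM at every activity in $(0,2.8]$.
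\end{Thm}

Theorem~\ref{thm:ptas} then gives the algorithmic consequence.

\begin{Cor}\label{cor:ptas}
There is a PTAS for $C_\NAK$. There is a deterministic fully polynomial-time approximation scheme for the number of independent sets of $\lat^\NAK$ contained in a given finite subset of $\mathbb{Z}^2$.
\end{Cor}

\subsection{Branching rules}

We describe the recursion by finitely many types, in the manner of the branching matrices of~\cite{RSTVY}. We also need to record how the children are grouped into cliques.

\begin{Def}\label{def:rule}
A \emph{type} $t$ is a fixed state $(v_t,X_t)$. A state $(v,X)$ \emph{has type $t$} if some automorphism $\varphi$ of $G$ satisfies $\varphi(v_t)=v$ and $\varphi(X_t)\subseteq X$. A \emph{branching rule} is a finite set $\mathcal{T}$ of types, such that every state $(v,\{v\})$ has a type in $\mathcal{T}$, together with the following data for each $t\in\mathcal{T}$:
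\begin{itemize}
\item an ordered partition $K_{t,1},\dots,K_{t,m_t}$ of $\Gamma(v_t)\setminus X_t$ into cliques;
\item for each $u\in K_{t,i}$, a \emph{label} $\lab(t,u)\in\mathcal{T}$ such that the child $(u,X_t\cup K_{t,1}\cup\dots\cup K_{t,i})$ has type $\lab(t,u)$.
\end{itemize}
\end{Def}

A type only guarantees that certain vertices are removed, so a state may have several types. For $s>0$ define
\[
\Phi(s)=\frac{e^{2s}}{1+s},\qquad\Psi(s)=s\,e^{2+2s}.
\]

\begin{Lem}\label{lem:criterion}
Let $G$ be a graph of bounded degree with a branching rule, and let $\lambda>0$. Suppose there are numbers $s_{t,i}>0$ such that the weights
\[
z_t=\lambda\prod_{i=1}^{m_t}\Phi(s_{t,i})
\]
satisfy
\begin{equation}\label{eq:criterion}
\sum_{u\in K_{t,i}}z_{\lab(t,u)}<\Psi(s_{t,i})\qquad\text{for all }t\in\mathcal{T}\text{ and }1\le i\le m_t.
\end{equation}
Then $G$ has SSM at every activity in $(0,\lambda]$.
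\end{Lem}

A type that is never used as a label imposes no restriction. Its weight does not occur on the left of~\eqref{eq:criterion}, and $\Psi$ is unbounded, so its parameters can be taken as large as needed.

As an example, consider the tree of cliques in which every non-root state has $m\ge2$ cliques of $k$ children each. With $s=1/(m-1)$, condition~\eqref{eq:criterion} becomes $k\lambda<m^m/(m-1)^{m+1}$. This is the exact uniqueness threshold of that graph~\cite[Theorem 3.1]{SYZ}.

\subsection{Potential analysis of correlation decay}

We measure errors in the potential $\ln\ln\frac{w_t}{\lambda r}$, where $r$ is the value at a state of type $t$ and $w_t$ is slightly larger than $z_t$. Up to an additive constant, the inner logarithm is a sum of one term per clique. Each clique can therefore be treated separately, by the following inequality.

\begin{Lem}\label{lem:clique}
Let $s>0$, and let $y_j,w_j$ be finitely many positive numbers with $\sum_jw_j\le\Psi(s)$. Put $S=\sum_jy_j$. Then
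\[
\frac{1}{1+S}\sum_jy_j\ln\frac{w_j}{y_j}\le\ln\Phi(s)+\ln(1+S).
\]
\end{Lem}

\begin{proof}
Let $c=e^{2+2s}$, so that $\sum_jw_j/c\le s$. From $\ln\xi\le\xi-1$ we get
\[
\sum_jy_j\ln\frac{w_j}{y_j}=(2+2s)S+\sum_jy_j\ln\frac{w_j}{cy_j}\le(2+2s)S+s-S=s+S+2sS.
\]
From $\ln\xi\ge1-1/\xi$ we get
\[
(1+S)\left(2s+\ln\frac{1+S}{1+s}\right)\ge2s(1+S)+S-s=s+S+2sS.
\]
Since $\ln\Phi(s)=2s-\ln(1+s)$, the two estimates prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
The inequalities~\eqref{eq:criterion} are strict and finite in number. So there is $\delta>0$ such that they remain true when each $z_t$ is replaced by $w_t=e^\delta z_t$. Put
\[
M=\max_{t}\ln\frac{w_t}{\lambda}+d\ln(1+\lambda),\qquad\theta=1-\frac{\delta}{M}.
\]
Since $\Phi\ge1$, we have $w_t\ge e^\delta\lambda$, and hence $0<\theta<1$. We claim that if two activity vectors $x,x'$ with values in $[0,\lambda]$ agree within distance $\ell$ of $v$, then
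\begin{equation}\label{eq:decay}
\left|\ln r_x(v,\{v\})-\ln r_{x'}(v,\{v\})\right|\le\frac{M^2}{\delta}\,\theta^\ell.
\end{equation}

\emph{The tree.} We build a tree of states with root $(v,\{v\})$, and assign one type to each node. The root has a type by Definition~\ref{def:rule}. Suppose the node $(u,X)$ has been assigned type $t$, witnessed by the automorphism $\varphi$. The cliques $K_i=\varphi(K_{t,i})\setminus X$ partition $\Gamma(u)\setminus X$, and we use them to form its children. We have
\[
X\cup K_1\cup\dots\cup K_i\supseteq\varphi(X_t\cup K_{t,1}\cup\dots\cup K_{t,i}).
\]
So the child at a vertex $\varphi(u')\in K_i$ has type $\lab(t,u')$, and we assign it this type. We stop at depth $\ell$. The tree does not depend on the activities, and $x$ and $x'$ agree at the vertex of every node.

\emph{Interpolation.} Let $\alpha\in[0,1]$. At a node $a$ of depth $\ell$, set $\rho_a(\alpha)=r_x(a)^{1-\alpha}r_{x'}(a)^{\alpha}$. At the other nodes, define $\rho_a(\alpha)$ from the values at the children by~\eqref{eq:recursion}. Lemma~\ref{lem:recursion} gives $\rho_a(0)=r_x(a)$ and $\rho_a(1)=r_{x'}(a)$ at every node. All values lie in $[(1+\lambda)^{-d},1]$. At depth $\ell$ this follows from~\eqref{eq:range}, and the recursion preserves it because a node has at most $d$ children. Hence, if $a$ has been assigned type $t$, the quantity
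\[
h_a(\alpha)=\ln\frac{w_t}{\lambda\rho_a(\alpha)}
\]
lies in $[\delta,M]$.

\emph{Contraction.} We show by induction on $j$ that every node $a$ of depth $\ell-j$ satisfies
\begin{equation}\label{eq:induction}
\left|\frac{d}{d\alpha}\ln\rho_a\right|\le\eta_jh_a,\qquad\text{where }\eta_j=\frac{M}{\delta}\,\theta^j.
\end{equation}
For $j=0$, the left side is at most $d\ln(1+\lambda)\le M\le\eta_0h_a$.

Let $j\ge1$, and let $t$ be the type assigned to $a$. For a child $b$ at the vertex $u$, put $y_b=x_u\rho_b$, and write $w_b$ for the number $w_{t'}$ belonging to its assigned type $t'$. Children with $x_u=0$ do not affect $\rho_a$, and we discard them. For the others, $x_u\le\lambda$ gives $h_b\le\ln(w_b/y_b)$. Let $J_i$ be the set of remaining children in the $i$-th clique, and let $S_i=\sum_{b\in J_i}y_b$. Then $\rho_a=\prod_i(1+S_i)^{-1}$ and $\sum_{b\in J_i}w_b\le\Psi(s_{t,i})$. By the induction hypothesis and Lemma~\ref{lem:clique},
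\begin{align*}
\left|\frac{d}{d\alpha}\ln\rho_a\right|
&\le\sum_{i=1}^{m_t}\frac1{1+S_i}\sum_{b\in J_i}y_b\left|\frac{d}{d\alpha}\ln\rho_b\right|
\le\eta_{j-1}\sum_{i=1}^{m_t}\frac1{1+S_i}\sum_{b\in J_i}y_b\ln\frac{w_b}{y_b}\\
&\le\eta_{j-1}\sum_{i=1}^{m_t}\big(\ln\Phi(s_{t,i})+\ln(1+S_i)\big)
=\eta_{j-1}\ln\frac{z_t}{\lambda\rho_a}
=\eta_{j-1}(h_a-\delta).
\end{align*}
Since $h_a\le M$, we have $h_a-\delta\le\theta h_a$. This proves~\eqref{eq:induction}. Integrating it over $\alpha$ at the root gives~\eqref{eq:decay}.

\emph{Boundary conditions.} Fix an activity $\lambda'\in(0,\lambda]$, a finite set $U$, a vertex $v\in U$, and boundary conditions $\sigma\ne\tau$. Let $x_u=\lambda'$ if $u\in U$ has no neighbor in $\sigma$, and $x_u=0$ for all other vertices. Define $x'$ from $\tau$ in the same way. Then
\[
p^\sigma_{U,v}=\frac1{1+x_vr_x(v,\{v\})},\qquad p^\tau_{U,v}=\frac1{1+x'_vr_{x'}(v,\{v\})}.
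\]
Let $k=\dist(v,\Delta)$. The vectors $x,x'$ differ only at neighbors of $\Delta$. So if $k\ge2$, they agree within distance $k-2$ of $v$, and in particular $x_v=x'_v$. The function $\xi\mapsto1/(1+x_ve^\xi)$ is $1$-Lipschitz, so~\eqref{eq:decay} gives
\[
\left|p^\sigma_{U,v}-p^\tau_{U,v}\right|\le\frac{M^2}{\delta}\,\theta^{k-2}.
\]
The case $k=1$ is covered by enlarging the constant.
\end{proof}

\subsection{SSM of NAK}

Let $o$ be the origin, and name its neighbors by compass directions, with $\dE=(1,0)$ and $\dN=(0,1)$. We also use the points $2\dW=(-2,0)$ and $2\dS=(0,-2)$. Table~\ref{tab:nakrule} defines six types. Each has $v_t=o$, and $X_t$ consists of the block $\{o,\dW,\dSW,\dS\}$ and the listed further vertices. Labels appear in the same order as the vertices to which they belong. The last column will be used below.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|l|r|}
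\hline
Type $t$ & Also removed & Ordered cliques & Labels & $z_t\le$\\
\hline
$D_0$ & none & $(\dN,\dNE,\dE),(\dNW),(\dSE)$ & $(A,D_0,A),(D_2),(D_2)$ & 12.15\\
$D_1$ & $2\dW$ & $(\dN,\dNE,\dE),(\dNW),(\dSE)$ & $(A,D_0,A),(B),(D_2)$ & 10.53\\
$D_2$ & $2\dW,2\dS$ & $(\dN,\dNE,\dE),(\dNW),(\dSE)$ & $(A,D_0,A),(B),(B)$ & 9.13\\
$A$ & $\dNW$ & $(\dN,\dNE,\dE),(\dSE)$ & $(C,D_1,A),(D_2)$ & 6.59\\
$B$ & $\dNW,2\dS$ & $(\dN,\dNE,\dE),(\dSE)$ & $(C,D_1,A),(B)$ & 5.72\\
$C$ & $\dNW,\dN$ & $(\dNE,\dE),(\dSE)$ & $(D_1,A),(D_2)$ & 5.89\\
\hline
\end{tabular}
\caption{The branching rule for $\lat^\NAK$, with weights at $\lambda=1.5$.}\label{tab:nakrule}
\end{table}

We add a root type $O=(o,\{o\})$. Its ordered cliques are $(\dN,\dNE,\dE)$, $(\dS,\dSW,\dW)$, $(\dNW)$, $(\dSE)$, and all its labels are $D_0$.

\begin{Lem}\label{lem:nakrule}
These seven types form a branching rule for $\lat^\NAK$.
\end{Lem}

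\begin{proof}
For each type, the listed sets are cliques that partition $\Gamma(o)\setminus X_t$. Every state $(v,\{v\})$ has type $O$. It remains to justify the labels. For the child at $u$ we use the automorphism $\varphi_u$ below, which sends $o$ to $u$. The table shows the images that we need.
\begin{center}
\begin{tabular}{|c|c|ccc|cccc|}
\hline
& & \multicolumn{7}{c|}{Image under $\varphi_u$ of}\\
$u$ & $\varphi_u(i,j)$ & $\dW$ & $\dSW$ & $\dS$ & $\dNW$ & $\dN$ & $2\dW$ & $2\dS$\\
\hline
$\dNE$ & $u+(i,j)$ & $\dN$ & $o$ & $\dE$ & & & $\dNW$ & \\
$\dE$ & $u+(i,-j)$ & $o$ & $\dN$ & $\dNE$ & $\dS$ & & & \\
$\dN$ & $u+(-j,i)$ & $o$ & $\dE$ & $\dNE$ & $\dW$ & $\dNW$ & & \\
$\dNW$ & $u+(-j,i)$ & $\dW$ & $o$ & $\dN$ & $2\dW$ & & $\dSW$ & $\dNE$\\
$\dSE$ & $u+(i,-j)$ & $\dS$ & $o$ & $\dE$ & $2\dS$ & & $\dSW$ & $\dNE$\\
\hline
\end{tabular}
\end{center}
In every child of a type $t\ne O$, the vertices $o,\dW,\dSW,\dS,\dN,\dNE,\dE$ are removed. The five rows therefore show the following.
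\begin{itemize}
\item The child at $\dNE$ has type $D_0$, and it has type $D_1$ if $\dNW\in X_t$.
\item The child at $\dE$ has type $A$.
\item The child at $\dN$, if present, has type $A$, and it has type $C$ if $\dNW\in X_t$.
\item The child at $\dNW$, if present, has type $D_2$, and it has type $B$ if $2\dW\in X_t$.
\item The child at $\dSE$ has type $D_2$, and it has type $B$ if $2\dS\in X_t$.
\end{itemize}
These are the labels of Table~\ref{tab:nakrule}. Finally, in each child of $O$ the removed set contains a $2\times2$ block through the vertex of that child. So the child has type $D_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\lat^\NAK$]
Take $\lambda=1.5$. For the types other than $O$, we choose the parameter of a clique according to its labels, as in Table~\ref{tab:naknum}. Multiplying the upper bounds on $\Phi$ gives the last column of Table~\ref{tab:nakrule}. For instance, $z_B\le1.5\cdot2.489\cdot1.530<5.72$. Adding these weights gives the fourth column of Table~\ref{tab:naknum}, which is smaller than the fifth in every row. The type $O$ is never a label, so we may take its parameters large. Thus~\eqref{eq:criterion} holds, and Lemma~\ref{lem:criterion} applies.
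\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|r|r|}
\hline
Labels of the clique & $s$ & $\Phi(s)\le$ & Sum of weights $\le$ & $\Psi(s)\ge$\\
\hline
$(A,D_0,A)$ & 0.76 & 2.598 & 25.33 & 25.67\\
$(C,D_1,A)$ & 0.73 & 2.489 & 23.01 & 23.22\\
$(D_1,A)$ & 0.65 & 2.224 & 17.12 & 17.62\\
$(D_2)$ & 0.48 & 1.765 & 9.13 & 9.26\\
$(B)$ & 0.37 & 1.530 & 5.72 & 5.73\\
\hline
\end{tabular}
\caption{Verification of~\eqref{eq:criterion} for $\lat^\NAK$ at $\lambda=1.5$.}\label{tab:naknum}
\end{table}

\subsection{SSM of hard-hexagon}

In $\lat^\HH$ the neighbors of a vertex form a $6$-cycle. Given a triangle $w,v,u$, the \emph{tour of $w$ from $v$ through $u$} is the list $c_0=v,\ c_1=u,\ c_2,\dots,c_5$ of the neighbors of $w$ in cyclic order. The tour \emph{has gap $g$} if $c_j$ is removed for all $j>g$. Nothing is required of $c_1,\dots,c_g$.

\begin{Def}
Let $n\in\{2,3,4\}$ and $a,b\in\{1,2,3,4\}$. A state $(v,X)$ has \emph{shape} $(n;a,b)$ if the neighbors of $v$ can be listed as $u_0,\dots,u_5$, in one of the two cyclic directions, so that:
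\begin{itemize}
\item $u_j$ is removed for all $j\notin\{1,\dots,n\}$;
\item the tour of $u_0$ from $v$ through $u_1$ has gap $a$;
\item the tour of $u_{n+1}$ from $v$ through $u_n$ has gap $b$.
\end{itemize}
\end{Def}

Any vertex with such a cyclic listing can be carried to any other by an automorphism. So each shape is a type, whose removed set consists of $v$ and the vertices required above. None of $u_1,\dots,u_n$ is among them. We give this type the cliques $K_1=(u_1,u_2)$ and, if $n\ge3$, $K_2=(u_3,\dots,u_n)$. Reversing the listing shows that a state of shape $(n;a,b)$ also has shape $(n;b,a)$.

\begin{Lem}\label{lem:hhrule}
Let $a\ge2$. The children of the type $(n;a,b)$ have the following shapes.
\begin{enumerate}
\item The child at $u_1$ has shape $(3;a-1,4)$. If $n=2$, it has shape $(3;a-1,3)$.
\item If $n\ge3$, the child at $u_2$ has shape $(4;3,n-2)$.
\item If $n=4$, the child at $u_3$ has shape $(3;3,3)$. If also $b=1$, it has shape $(3;3,2)$.
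\item The child at $u_n$ has shape $(3;3,b-1)$ if $b\ge2$, and shape $(2;3,3)$ if $b=1$.
\end{enumerate}
\end{Lem}

\begin{proof}
Place $v$ at the origin, read indices modulo $6$, and put $f_j=u_j+u_{j+1}$. For the child at $u_j$ we use the cyclic listing
\[
u_{j-1},\ f_{j-1},\ 2u_j,\ f_j,\ u_{j+1},\ v
\]
of its neighbors. The corresponding tours of $u_{j-1}$ and of $u_{j+1}$ from $u_j$ are
\[
L_j=(u_j,\ f_{j-1},\ 2u_{j-1},\ f_{j-2},\ u_{j-2},\ v),\qquad
R_j=(u_j,\ f_j,\ 2u_{j+1},\ f_{j+1},\ u_{j+2},\ v).
\]
The tours $L_1$ and $R_n$ arise from the two tours of the parent by moving $v$ from the front to the back. So $L_1$ has gap $a-1$, and $R_n$ has gap $b-1$ if $b\ge2$. If $b=1$, then $f_n$ and $2u_{n+1}$ are removed.

(1) In this child $u_0,u_2,v$ are removed. The tour $L_1$ has gap $a-1$, and $R_1$ has gap $4$. If $n=2$, then $u_3$ is removed, so $R_1$ has gap $3$.

(2) In this child $u_1$ and $v$ are removed. The tour $L_2$ has gap $3$ because $u_0$ is removed. The tour of $v$ from $u_2$ through $u_3$ is $(u_2,u_3,u_4,u_5,u_0,u_1)$, which has gap $n-2$.

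(3) In this child all neighbors of $v$ are removed, so $L_3$ and $R_3$ have gap $3$. If $b=1$, then $f_4$ is removed, so $R_3$ has gap $2$.

(4) Again all neighbors of $v$ are removed, so $L_n$ has gap $3$. This proves the claim for $b\ge2$. If $b=1$, all neighbors of $u_n$ other than $f_{n-1}$ and $2u_n$ are removed. The tour of $f_n$ from $u_n$ through $2u_n$ is
\[
(u_n,\ 2u_n,\ 2u_n+u_{n+1},\ u_n+2u_{n+1},\ 2u_{n+1},\ u_{n+1}),
\]
and it has gap $3$.
\end{proof}

Write $P=(2;3,3)$, $T_{ab}=(3;a,b)$ and $F_{ab}=(4;a,b)$. Lemma~\ref{lem:hhrule}, with reversal of the listing where needed, gives the labels in Table~\ref{tab:hhrule}. We add a root type $O=(o,\{o\})$, whose cliques are three disjoint edges of the $6$-cycle $\Gamma(o)$. In each child of $O$, two adjacent neighbors of the child's vertex are removed, so we may label it $F_{44}$. This completes a branching rule for $\lat^\HH$.

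\begin{table}[ht]
\centering
\begin{tabular}{|c|l|r|}
\hline
Type $t$ & Labels & $z_t\le$\\
\hline
$P$ & $(T_{32},T_{32})$ & 10.67\\
$T_{31}$ & $(T_{42},F_{31}),(P)$ & 21.74\\
$T_{32}$ & $(T_{42},F_{31}),(T_{31})$ & 28.65\\
$T_{33}$ & $(T_{42},F_{31}),(T_{32})$ & 32.13\\
$T_{42}$ & $(T_{43},F_{31}),(T_{31})$ & 29.54\\
$T_{43}$ & $(T_{43},F_{31}),(T_{32})$ & 33.12\\
$F_{31}$ & $(T_{42},F_{32}),(T_{32},P)$ & 38.92\\
$F_{32}$ & $(T_{42},F_{32}),(T_{33},T_{31})$ & 45.15\\
\hline
$F_{44}$ & $(T_{43},F_{32}),(T_{33},T_{33})$ & not needed\\
\hline
\end{tabular}
\caption{The branching rule for $\lat^\HH$, with weights at $\lambda=2.8$.}\label{tab:hhrule}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\lat^\HH$]
Take $\lambda=2.8$. For the first eight types, choose the parameters as in Table~\ref{tab:hhnum}. Multiplying the upper bounds on $\Phi$ gives the weights in Table~\ref{tab:hhrule}, and the last two columns of Table~\ref{tab:hhnum} verify~\eqref{eq:criterion} for these types. The type $F_{44}$ is a label only of children of $O$, and $O$ is never a label. We may therefore choose sufficiently large parameters, first for $F_{44}$ and then for $O$. Lemma~\ref{lem:criterion} completes the proof.
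\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|r|r|}
\hline
Labels of the clique & $s$ & $\Phi(s)\le$ & Sum of weights $\le$ & $\Psi(s)\ge$\\
\hline
$(P)$ & 0.52 & 1.862 & 10.67 & 10.87\\
$(T_{31})$ & 0.72 & 2.454 & 21.74 & 22.45\\
$(T_{32})$ & 0.80 & 2.752 & 28.65 & 29.27\\
$(T_{32},P)$ & 0.90 & 3.185 & 39.32 & 40.23\\
$(T_{33},T_{31})$ & 1.00 & 3.695 & 53.87 & 54.59\\
$(T_{32},T_{32})$ & 1.02 & 3.808 & 57.30 & 57.96\\
$(T_{42},F_{31})$ & 1.08 & 4.169 & 68.46 & 69.19\\
$(T_{43},F_{31})$ & 1.10 & 4.298 & 72.04 & 73.35\\
$(T_{42},F_{32})$ & 1.11 & 4.364 & 74.69 & 75.51\\
\hline
\end{tabular}
\caption{Verification of~\eqref{eq:criterion} for $\lat^\HH$ at $\lambda=2.8$.}\label{tab:hhnum}
\end{table}

\section{Conclusions}

We proved SSM for non-attacking kings up to activity $1.5$ and for hard hexagons up to activity $2.8$. In particular the capacity of NAK has a PTAS, as do the other three capacities considered in~\cite{WYZ}. We do not claim that the two constants are optimal, and types that remember more removed vertices should increase them. It remains open to find the exact SSM thresholds of these lattices, and to decide whether Lemma~\ref{lem:criterion} reaches activity $1$ for constraints of longer range, such as the two-dimensional $(2,\infty)$ run-length constraint.

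\end{document}
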